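\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{mathtools,amssymb,amsthm,enumitem}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}
\newlist{spec}{enumerate}{1}
\setlist[spec]{label=\textnormal{(\alph*)}}

\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\epsilon}
\newcommand{\opt}{\mathsf{opt}}
\newcommand{\Dj}{D_{\mathcal{XY}}}
\newcommand{\Dx}{D_{\mathcal{X}}}
\newcommand{\PI}{\mathcal{P}}
\newcommand{\LS}{\mathcal{L}}
\newcommand{\Aff}{\mathcal{A}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\Mom}{\mathbf{M}}
\newcommand{\Cum}{\mathbf{K}}
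\newcommand{\pE}{\widetilde{\mathbb{E}}}
\DeclareMathOperator{\pr}{\mathbb{P}}
\DeclareMathOperator{\ex}{\mathbb{E}}
\DeclareMathOperator{\var}{Var}
\DeclareMathOperator{\cov}{Cov}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\disc}{disc}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\width}{width}
\DeclarePairedDelimiter{\inn}{\langle}{\rangle}
\DeclarePairedDelimiter{\norm}{\|}{\|}

\title{Tester-Learners for Halfspaces: A Poincar\'e Inequality Suffices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a universal tester-learner for halfspaces that requires nothing of the marginal beyond a Poincar\'e inequality. For every fixed $\mu>0$, whenever the algorithm accepts, its hypothesis has error at most $(1+\mu)\opt+\eps$, where $\opt$ is the error of the best halfspace with an arbitrary threshold. It accepts every marginal whose Poincar\'e constant is bounded in isotropic position, including marginals that have no density and give constant mass to hyperplanes. It runs in time $d^{O(1)}(1/\eps)^{O(\log(1/\eps))}$, and in time $\poly(d,1/\eps)$ if the target marginals satisfy a log-Sobolev inequality. The universal tester-learner of Gollakota, Klivans, Stavropoulos and Vasilyan also needs upper and lower density bounds, applies to origin-centered halfspaces, and loses a factor that grows with the parameters of the class.

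In place of anti-concentration we use a structural theorem. In any part of a Poincar\'e distribution with mass $\eps$, the normals of all hyperplanes that nearly contain most of the points lie close to one subspace of dimension $O(\log^2(1/\eps))$.
\end{abstract}

\section{Introduction}

This paper concerns testable learning, a model proposed by Rubinfeld and Vasilyan \cite{RV23}. Efficient agnostic learners for halfspaces rely on assumptions about the marginal distribution, and these assumptions usually cannot be verified from samples. A tester-learner is allowed to reject its input. In exchange, every hypothesis it does return must be nearly optimal, whatever the marginal is. Gollakota, Klivans, Stavropoulos and Vasilyan \cite{GKSV23} strengthened the model by requiring one algorithm to accept a whole family of marginals.

\begin{definition}[Universally Testable Learning \cite{GKSV23}]
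Let $\mathcal{C}$ be a class of functions $\R^d\to\{\pm1\}$ and $\mathcal{D}$ a family of distributions over $\R^d$. Consider an algorithm that draws samples from an arbitrary distribution $\Dj$ over $\R^d\times\{\pm1\}$ and then either rejects, or accepts and returns a hypothesis. Let $\opt=\inf_{f\in\mathcal{C}}\pr_{\Dj}[f(\x)\ne y]$. The algorithm is a \emph{universal tester-learner} for $\mathcal{C}$ w.r.t.\ $\mathcal{D}$ with error $\psi(\opt)+\eps$ and failure probability $\delta$ if:
\begin{spec}
\item (Soundness.) For every $\Dj$, the probability that it accepts and returns a hypothesis with error above $\psi(\opt)+\eps$ is at most $\delta$.
\item (Completeness.) If the marginal of $\Dj$ belongs to $\mathcal{D}$, it rejects with probability at most $\delta$.
\end{spec}
\end{definition}

The main theorem of \cite{GKSV23} gives error $\poly(\lambda)(1+\gamma^4)\opt+\eps$ in polynomial time, for origin-centered halfspaces and for marginals that are both $\gamma$-Poincar\'e and \emph{$\lambda$-nice}. Niceness asks that every two-dimensional projection have a density that is bounded below near the origin and bounded above by a decaying envelope. A Poincar\'e inequality implies neither bound. For example, replace each coordinate $g_i$ of a standard Gaussian vector by $\max(g_i,0)$. The result is $1$-Poincar\'e, is supported on an orthant, and gives mass $1/2$ to each coordinate hyperplane. For such a marginal, two halfspaces at an arbitrarily small angle can disagree on a constant fraction of the points. An analysis based on angles therefore breaks down, even if no testing is required.

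We show that the density assumptions can be removed altogether. At the same time we allow arbitrary thresholds and bring the approximation factor down to $1+\mu$. Let $\PI_\gamma$ be the family of distributions that are $\gamma$-Poincar\'e once they are put in isotropic position (Definition~\ref{def:classes}).

\begin{theorem}[Poincar\'e Marginals; formally stated as Theorem~\ref{thm:main}]\label{thm:intro-pi}
Fix $\mu>0$ and $\gamma\ge1$. The class of all halfspaces over $\R^d$ has a universal tester-learner w.r.t.\ $\PI_\gamma$ with error $(1+\mu)\opt+\eps$ and running time $d^{O(1)}(1/\eps)^{O(\log(1/\eps))}$.
\end{theorem}

For a suitable constant $\gamma$, the family $\PI_\gamma$ contains the $\Theta(1)$-nice and $\Theta(1)$-Poincar\'e marginals of \cite{GKSV23}. Since the Kannan--Lov\'asz--Simonovits (KLS) conjecture is now a theorem (see \cite{BKL26}), it also contains every full-dimensional log-concave distribution.

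The running time becomes polynomial on the subfamily $\LS_\gamma$ defined by a log-Sobolev inequality. This subfamily contains the isotropic $\Theta(1)$-strongly log-concave distributions and their bounded perturbations. It also contains all $O(1)$-Lipschitz images of a Gaussian whose covariance is bounded below, such as the example above.

\begin{theorem}[Log-Sobolev Marginals; formally stated as Theorem~\ref{thm:main}]\label{thm:intro-ls}
Fix $\mu>0$ and $\gamma\ge1$. The class of all halfspaces over $\R^d$ has a universal tester-learner w.r.t.\ $\LS_\gamma$ with error $(1+\mu)\opt+\eps$ and running time $\poly(d,1/\eps)$.
\end{theorem}

To our knowledge, both guarantees are new even for ordinary agnostic learning. They have three costs relative to \cite{GKSV23}. The hypothesis is not a halfspace. The exponents depend on $\mu$ and $\gamma$; a dependence on $\mu$ is necessary already for the Gaussian, under cryptographic assumptions \cite{DKR23}. Finally, Theorem~\ref{thm:intro-pi} is quasi-polynomial in $1/\eps$. Proposition~\ref{prop:barrier} explains why this last cost is hard to avoid: polynomial time on all of $\PI_\gamma$ would give a \emph{distribution-free} constant-factor agnostic learner for halfspaces in time $2^{O(\sqrt d)}\poly(1/\eps)$.

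\paragraph{Technical Overview}
By agnostic boosting, it is enough to reach a small constant \emph{additive} error on every reweighting $\nu$ of the data that retains mass $\Omega(\eps)$. We call $\nu$ a subpopulation. It need not be Poincar\'e, but its marginal lies within Wasserstein distance $O(\sqrt r)$ of the original one, where $r=\log^2(1/\eps)$ for $\PI_\gamma$ and $r=\log(1/\eps)$ for $\LS_\gamma$. Halfspaces whose normals lie in a known subspace $V$ of dimension $O(r)$ can be searched exhaustively in time $2^{O(r)}$. So we look for such a subspace close to the optimal normal $\w^*$.

Let $\vv$ be the component of $\w^*$ orthogonal to $V$. If $\inn{\vv,\x}$ behaves like independent Gaussian noise, then it is of no use for prediction, and $V$ already contains a good halfspace. Otherwise we can find a few directions that correlate with $\vv$. They come either from a sum-of-squares relaxation of the transport problem (Lemma~\ref{lem:gaussian}) or from the cumulants of the marginal (Lemma~\ref{lem:cumulant}). This yields a list of larger subspaces, one of which is closer to $\w^*$ by a constant factor.

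With bounded densities, a constant number of such steps would be enough. Without them, almost all of $\nu$ may lie in an arbitrarily thin strip around the optimal hyperplane, and $\w^*$ must be located to arbitrarily high precision. Each step multiplies the size of the list and raises the dimension, so we cannot just continue. Our main idea is a way to merge the list back into one subspace. We prove that \emph{all} affine functions bounded by $1$ on most of $\nu$ have gradients within constant distance of a single subspace of dimension $O(r)$, however long those gradients are (Lemma~\ref{lem:merge}). If this failed, some projection of the marginal would lie near a convex set of small Gaussian width, which a Poincar\'e inequality forbids. By refining and merging in turn, we halve the distance to $\w^*$ in each round while keeping the dimension $O(r)$. We then charge rounds to sample points, so the number of rounds does not depend on the bit length of the data.

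\paragraph{Related Work}
Constant-factor agnostic learning of origin-centered halfspaces under log-concave marginals goes back to \cite{ABL17}, and the first $(1+\mu)$-approximation, on the sphere, to \cite{Dan15}. Zheng \cite{Zhe26} obtains a constant factor for general halfspaces under log-concave marginals, without testing. Tester-learners for one fixed marginal appear in \cite{RV23,GKK23,GKSV24,DKKLZ23,DKLZ24}.

The closest recent work is that of Diakonikolas, Kane and Ma \cite{DKM26}. For general halfspaces and log-concave marginals they obtain error $(1+\mu)\opt+\eps$ in time $d^{O(1)}2^{\mathrm{polylog}(1/\eps)}$, and error $\widetilde O(\opt)+\eps$ in polynomial time. Their tester-learners need to know the marginal. We take from them the plan of boosting a learner for subpopulations and of confining moment discrepancies to a low-dimensional subspace. Diakonikolas, Iakovidis and Ma \cite{DIM26} cope with the lack of anti-concentration on the hypercube and obtain error $\widetilde O(\opt)+\eps$ without testing. They also shrink the component of $\w^*$ outside a small subspace. Their error grows with the number of rounds, which they control through weight bounds for Boolean halfspaces.

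Several other ingredients are known. The booster follows \cite{Fel10,KK09}. Growing a subspace by conditioning on cells follows \cite{DIKZ25}, and the split into a low-dimensional part and a Gaussian-like part recalls the critical index method \cite{Ser07}. Classifying one region at a time comes from \cite{BFKV98}, and ellipsoidal filters are used in \cite{DV04,DIM26}. Random tensor contractions come from \cite{MSS16}. The cumulant bound in Proposition~\ref{prop:appell} uses a polynomial recursion found in \cite{LL22} and in recent work on KLS \cite{BK26}.

The tester of \cite{GKSV23} applies certifiable hypercontractivity \cite{KS17} inside a strip. Its analysis uses the claim that conditioning on a strip and projecting preserves the Poincar\'e constant (Lemma~A.1 in the version of May 2023). That claim does not hold for all distributions: the uniform distribution on the annulus $1\le\norm{\x}\le2$, conditioned on $|x_2|<1/2$, projects to two disjoint intervals. Our proofs use no Poincar\'e inequality for a conditioned distribution.

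\section{Preliminaries}

\paragraph{Notation and Terminology}
The input distribution is $\Dj$, with marginal $\Dx$. We write $\err_\nu(h)=\pr_\nu[h(\x)\ne y]$. An affine function $\ell(\x)=\inn{\w,\x}+b$ has gradient $\nabla\ell=\w$, which may be zero. We identify the halfspace $\sign(\ell)$ with the set $\{\ell\ge0\}$. For a subspace $V$, let $\Pi_V$ be the orthogonal projection, $\Aff_V$ the space of affine functions with gradient in $V$, and $\opt_\nu(V)=\inf_{\ell\in\Aff_V}\err_\nu(\sign\ell)$. The standard Gaussian distribution function is $\Phi$.

For a symmetric tensor $\Cum$ of order $j$, put $\Cum[\vv]=\inn{\Cum,\vv^{\otimes j}}$ and $\norm{\Cum}_*=\max_{\norm{\vv}=1}\norm{\Cum(\vv,\cdot,\dots,\cdot)}_F$. The latter is the operator norm of a $d\times d^{j-1}$ matrix. A \emph{pseudo-expectation} of even degree $k$ is a linear functional $\pE$ on polynomials of degree at most $k$ with $\pE[1]=1$ and $\pE[p^2]\ge0$. Running time counts operations on real numbers, and spectral decompositions are charged polynomial cost. Semidefinite programs are only solved approximately.

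\paragraph{Definitions and Distributional Assumptions}

\begin{definition}[Poincar\'e and Log-Sobolev Distributions]\label{def:classes}
A distribution over $\R^d$ is \emph{$\gamma$-Poincar\'e} if $\var f\le\gamma\ex\norm{\nabla f}^2$ for all smooth $f$. It is \emph{$\gamma$-log-Sobolev} if $\ex[f^2\ln f^2]\le2\gamma\ex\norm{\nabla f}^2$ for all smooth $f$ with $\ex f^2=1$. The families $\PI_\gamma$ and $\LS_\gamma$ consist of the invertible affine images of distributions that have mean zero, identity covariance, and the respective property.
\end{definition}

We use the following standard facts \cite{Led01}. We have $\LS_\gamma\subseteq\PI_\gamma$. Both inequalities pass to products and to Lipschitz images. Under a $\gamma$-Poincar\'e distribution, $1$-Lipschitz functions have variance at most $\gamma$ and exponential tails at scale $O(\sqrt\gamma)$. Note also that the one-dimensional projections of a $\lambda$-nice distribution have density $O(\lambda)$, and hence variance $\Omega(\lambda^{-2})$. So a $\lambda$-nice and $\gamma$-Poincar\'e distribution lies in $\PI_{O(\gamma\lambda^2)}$.

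Let $W_2^2(P',P)$ be the minimum of $\ex\norm{\x'-\x}^2$ over couplings of $\x'\sim P'$ and $\x\sim P$.

\begin{proposition}[Transport Inequalities]\label{prop:transport}
Let $P'$ have density $f$ with respect to $P$.
\begin{spec}
\item \textnormal{\cite[Theorem 1.1(3)]{Liu20}} If $P$ is $\gamma$-Poincar\'e, then $W_2^2(P',P)\le2\gamma p^2(\var_Pf)^{1/p}$ for all $p\ge1$.
\item \textnormal{\cite{OV00,BGL01}} If $P$ is $\gamma$-log-Sobolev, then $W_2^2(P',P)\le2\gamma\ex_P[f\ln f]$.
\end{spec}
\end{proposition}

The cited papers assume that $P$ has a sufficiently regular density. For general $P$, convolve both measures with $\mathcal N(0,sI)$ and let $s\to0$. The convolution adds at most $s$ to $\gamma$ and does not increase $\var_Pf$ or $\ex_P[f\ln f]$.

\paragraph{Conventions}
From now on, constants and the exponents hidden in $\poly(\cdot)$ may depend on $\mu$ and $\gamma$. We may assume that $\eps$ is below a sufficiently small constant. Put
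\[
r=\begin{cases}\ln^2(1/\eps)&\text{if the target family is }\PI_\gamma,\\ \ln(1/\eps)&\text{if the target family is }\LS_\gamma,\end{cases}
\qquad R^2=30\gamma r,\qquad \Lambda=\lceil de^r/\eps\rceil .
\]
Every procedure will run in time $\poly(\Lambda)$, which allows for factors $2^{O(r)}$. An event holds \emph{with overwhelming probability} (w.o.p.) if it fails with probability at most $\poly(\Lambda)2^{-\Lambda}$. Each call to a procedure uses fresh randomness, and we take a union bound over all calls.

Given a weight $a(\x,y)\in[0,1]$ computable in time $\poly(\Lambda)$, the distribution $\nu\propto a\cdot\Dj$ is a \emph{subpopulation} if its \emph{mass} $\ex_{\Dj}[a]$ is at least $\eps^2$. We draw from it by rejection sampling. By the VC inequality, a sample of size $\poly(\Lambda)$ from $\nu$ is w.o.p.\ \emph{representative}: every event determined by the label and two halfspaces has empirical probability within $1/\Lambda$ of its probability under $\nu$.

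\paragraph{The Reference Sample}
Let $k$ and $\zeta$ be the constants that Lemma~\ref{lem:gaussian} will specify, and let $\Gamma=k!(2\gamma)^{k/2}+1$. The algorithm starts by drawing a sample $S_0$ of size $\poly(\Lambda)$ from $\Dx$. It changes coordinates affinely so that $S_0$ has mean zero and identity covariance, and rejects if this is impossible. Everything afterwards is expressed in these coordinates. Let $\Mom_j$ and $\Cum_j$ be the moment and cumulant tensors of order $j$ of the uniform distribution on $S_0$. The algorithm rejects unless
\begin{equation}\label{eq:cumulant-test}
\norm{\Cum_j}_*\le\Gamma\qquad\text{for }3\le j\le k .
\end{equation}
All our completeness proofs use only the following properties.

\begin{definition}[Well-Behaved Input]
Given $S_0$, the input is \emph{well-behaved} if:
\begin{enumerate}[label=(W\arabic*)]
\item $\Dx$ is $2\gamma$-Poincar\'e, $\cov(\x)\succeq I/2$, and $\ex[\x\x^\top]\preceq2I$;
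\item $\norm{\ex_{\Dx}[\x^{\otimes j}]-\Mom_j}_F\le\zeta$ for $1\le j\le k$;
\item the marginal of every subpopulation is within $W_2$-distance $R$ of $\Dx$.
\end{enumerate}
\end{definition}

\begin{proposition}\label{prop:reference}
If $\Dx$ is in the target family, then with probability at least $0.99$ the sample $S_0$ is not rejected and the input is well-behaved.
\end{proposition}

The proof is in Appendix~\ref{app:technical}.

\section{Universal Testers}

This section develops three tools. The first two find the directions in which a subpopulation fails to look Gaussian. The third controls the directions in which it fails to be anti-concentrated.

\subsection{Universal Tester for Gaussian Projections}

Our first tester certifies that, outside a subspace of dimension $O(r)$, a projection of a subpopulation is nearly Gaussian unless the reference sample has a large cumulant in that direction.

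\begin{lemma}[Universally Testable Gaussian Projections]\label{lem:gaussian}
For every constant $\tau\in(0,1)$ there are constants $k,\zeta$ and a tester that, given a subpopulation $\nu$, runs in time $\poly(\Lambda)$ and either rejects or returns a subspace $U$ of dimension $O(r)$. The following hold w.o.p.
\begin{spec}
\item If the tester accepts, then every unit vector $\vv\perp U$ satisfies
\begin{equation}\label{eq:tail}
\pr_\nu[|\inn{\vv,\x}|>t]\le 5/t^2+1/\Lambda\qquad\text{for all }t>0.
\end{equation}
If also $|\Cum_j[\vv]|\le\zeta$ for $3\le j\le k$, then $|\pr_\nu[\inn{\vv,\x}<\theta]-\Phi(\theta)|\le\tau$ for all $\theta\in\R$.
\item If the input is well-behaved, the tester accepts.
\end{spec}
\end{lemma}

\begin{proof}
Let $G\sim\mathcal N(0,1)$. We use a classical consequence of the Chebyshev--Markov--Stieltjes construction \cite[Chapter 2]{Akh65}: for each $\theta'\in\R$ there is a polynomial $p_{\theta'}\ge\mathbf 1_{(-\infty,\theta']}$ on $\R$ with $\ex p_{\theta'}(G)\le\Phi(\theta')+\tau/4$. Fix these polynomials for the finitely many \emph{grid points} $\theta'$ at which $\Phi$ is a multiple of $\tau/8$. Let $k\ge4$ be an even bound on their degrees, and let $\zeta$ be sufficiently small in terms of $\tau$.

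The tester makes up to $\Lambda$ independent trials of the following form, and \textbf{rejects} if all of them fail.
\begin{enumerate}
\item Draw a representative sample $\x_1,\dots,\x_n$ from $\nu$, with $n=\poly(\Lambda)$ large enough.
\item Search for degree-$k$ pseudo-expectations $\pE_1,\dots,\pE_n$ in a variable $\z\in\R^d$ such that
\[
\frac1n\sum_i\pE_i\norm{\x_i-\z}^2\le10R^2,\qquad
\norm[\Big]{\frac1n\sum_i\pE_i[\z^{\otimes j}]-\Mom_j}_F\le3\zeta\quad(1\le j\le k).
\]
\item If they are found, let $H=\frac1n\sum_i\pE_i[(\x_i-\z)(\x_i-\z)^\top]$. \textbf{Accept} and return the span $U$ of the eigenvectors of $H$ with eigenvalue above $\zeta$.
\end{enumerate}
Step 2 is a semidefinite program whose constraints bound all variables by $\poly(\Lambda)$. The ellipsoid method solves it in time $\poly(\Lambda)$ whenever it remains feasible with $5R^2$ and $2\zeta$ in place of $10R^2$ and $3\zeta$. Since $H\succeq0$ and $\tr H\le10R^2$, we have $\dim U\le10R^2/\zeta$.

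For part (a), let $\vv\perp U$ be a unit vector, so that $\vv^\top H\vv\le\zeta$. Put $t_i=\inn{\vv,\x_i}$. A nonnegative univariate polynomial is a sum of squares. Hence any polynomial inequality in $s\in\R$ of degree at most $k$ remains true when we substitute $s=\inn{\vv,\z}$ and apply $\pE_i$. The inequality $t_i^2\le2s^2+2(t_i-s)^2$ gives $\frac1n\sum_it_i^2\le2(1+3\zeta)+2\zeta\le5$. Markov's inequality and representativeness now give \eqref{eq:tail}.

Suppose next that the cumulants in direction $\vv$ are at most $\zeta$ in absolute value. On $S_0$ the variable $\inn{\vv,\x}$ has mean $0$ and variance $1$, so $|\Mom_j[\vv]-\ex G^j|=O_k(\zeta)$ for $j\le k$. Given $\theta$ with $\Phi(\theta)\le1-\tau$, choose a grid point $\theta'\ge\theta+\tau/8$ with $\Phi(\theta')\le\Phi(\theta)+\tau/4$. For all real $s$,
\[
\mathbf 1\{t_i\le\theta\}\le p_{\theta'}(s)+(8/\tau)^2(t_i-s)^2 .
\]
Applying $\pE_i$ and averaging over $i$ yields
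\[
\pr_\nu[\inn{\vv,\x}\le\theta]\le\ex p_{\theta'}(G)+O_\tau(\zeta)+1/\Lambda\le\Phi(\theta)+\tau .
\]
The final bound is trivial when $\Phi(\theta)>1-\tau$. Applied to $-\vv$ and $-\theta$, it gives the matching lower bound.

For part (b), use (W3) to couple each $\x_i$ with a point $\z_i\sim\Dx$, independently over $i$, so that $\ex\norm{\x_i-\z_i}^2\le R^2$. Let $\pE_i$ be evaluation at $\z_i$. By Markov's inequality, the first constraint holds with $5R^2$ with probability at least $4/5$. By (W1), the coordinates of $\z_i$ have bounded moments of order $2k$. So by Chebyshev's inequality and (W2), the other constraints hold with $2\zeta$ with probability at least $4/5$. Each trial therefore succeeds with probability at least $1/2$.
\end{proof}

\subsection{Listing the Directions with Large Cumulants}

The directions with large cumulants may span all of $\R^d$, as they do for a product of non-Gaussian variables. Still, \eqref{eq:cumulant-test} lets us catch a constant part of any one of them. The method is the random contraction technique of \cite{MSS16}.

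\begin{lemma}\label{lem:cumulant}
Assume \eqref{eq:cumulant-test}. In time $\poly(\Lambda)$ one can sample a list of subspaces of dimension $O(1)$ with the following property. For every fixed unit vector $\vv$, w.o.p.\ some $U$ in the list satisfies
\[
|\Cum_j[\vv]|\le\zeta/2+\Gamma\norm{\Pi_U\vv}\qquad\text{for all }3\le j\le k .
\]
\end{lemma}

\begin{proof}
Fix $j$. For a tensor $G$ of order $j-2$, let $B(G)$ be the symmetric matrix obtained by contracting $\Cum_j$ with $G$. Put $s=\sqrt{2\ln(4d)}$ and $a=6\Gamma s/\zeta$. Draw $G$ with independent standard Gaussian entries. Let $U_j$ be the span of the eigenvectors of $B(G)/a$ whose eigenvalues exceed $\zeta/3$ in absolute value. If $\dim U_j>36\Gamma^2/\zeta^2$, replace $U_j$ by $\{0\}$.

As $E$ ranges over the standard basis tensors, $\z^\top\sum_EB(E)^2\z=\norm{\Cum_j(\z,\cdot,\dots,\cdot)}_F^2\le\Gamma^2\norm{\z}^2$. The bound for matrix Gaussian series \cite[Theorem 1.2]{Tro12} then gives $\pr[\norm{B(G)}_{\mathrm{op}}>\Gamma s]\le2de^{-s^2/2}=1/2$. Let $B_\vv=B(\vv^{\otimes(j-2)})$, and let $\mathcal E$ be the event $\norm{B(G)/a-B_\vv}_{\mathrm{op}}\le\zeta/6$. We have just shown that $\mathcal E$ would have probability at least $1/2$ if the mean of $G$ were shifted to $a\vv^{\otimes(j-2)}$. The likelihood ratio of this shift has second moment $e^{a^2}$. By Cauchy--Schwarz, $\pr[\mathcal E]\ge e^{-a^2}/4=(4d)^{-O(1)}$.

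Suppose $\mathcal E$ occurs. Since $\norm{B_\vv}_F\le\Gamma$, at most $36\Gamma^2/\zeta^2$ singular values of $B_\vv$ exceed $\zeta/6$. By Weyl's inequality, $U_j$ is not replaced. The vector $\z=\vv-\Pi_{U_j}\vv$ satisfies $\norm{B_\vv\z}\le\zeta/3+\zeta/6$, and so
\[
|\Cum_j[\vv]|=|\vv^\top B_\vv\vv|\le\zeta/2+\Gamma\norm{\Pi_{U_j}\vv}.
\]
With independent draws for different $j$, the subspace $U=U_3+\dots+U_k$ has the required property with probability $(4d)^{-O(1)}$. The list consists of $\poly(\Lambda)$ independent copies of $U$.
\end{proof}

\subsection{Universally Testable Anti-Concentration Away from a Subspace}

The next tester is our substitute for the density bounds. Its important feature is that the dimension of its output depends neither on the number of input functions nor on the lengths of their gradients.

\begin{lemma}[One Subspace for All Thin Strips]\label{lem:merge}
There are constants $c\in(0,1/2)$ and $L\ge1$, depending only on $\gamma$, and a deterministic tester with the following guarantees. Its input is a finite set $F$ of pairs $(\ell,s)$, where $\ell$ is affine and $s\ge0$. It runs in time $\poly(\Lambda,|F|)$ and either rejects or returns a subspace $V$ of dimension $O(r)$.
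\begin{spec}
\item If the tester accepts, then $\dist(\nabla\ell,V)\le Ls$ for all $(\ell,s)\in F$.
\item If the input is well-behaved and some subpopulation $\nu$ satisfies $\pr_\nu[|\ell(\x)|>s]\le c$ for all $(\ell,s)\in F$, then the tester accepts.
\end{spec}
\end{lemma}

Completeness rests on the following fact, which we prove in Appendix~\ref{app:rigidity}. A distribution near a Poincar\'e distribution cannot lie mostly in each of many thin strips whose normals are well separated.

\begin{proposition}\label{prop:rigidity}
There are positive constants $\beta,c<1/4$ and $\sigma,C\ge1$, depending only on $\gamma$, such that the following holds. Let $\Dx$ satisfy \textnormal{(W1)}, let $W_2(P,\Dx)\le R$ with $R\ge1$, and let $N\ge CR^2$. If $\ell_1,\dots,\ell_N$ are affine and $\pr_P[|\ell_i(\x)|>1]\le c$ for each $i$, then the Gram matrix of $\nabla\ell_1,\dots,\nabla\ell_N$ has more than $\beta N$ eigenvalues below $\sigma^2$.
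\end{proposition}

\begin{proof}[Proof of Lemma~\ref{lem:merge}]
Take the constants of Proposition~\ref{prop:rigidity}, and put $N=\lceil CR^2\rceil$, $p_0=48N/\beta$, $\rho=p_0/(4\sigma^2)$ and $L=5\sigma$. Let $\w_1,\dots,\w_n$ be the vectors $\nabla\ell/s$ for the pairs with $s>0$. Adding the pair $(0,1)$ ensures $n\ge1$. For a distribution $\pi$ on $[n]$, define
\[
A=I+\rho\ex_{i\sim\pi}[\w_i\w_i^\top],\qquad p=\tr(I-A^{-1}),\qquad \z_i=\sqrt\rho\,A^{-1/2}\w_i .
\]
The tester proceeds as follows.
\begin{enumerate}
\item Let $V'$ be the span of the gradients of the pairs with $s=0$. If $\dim V'\ge N$, \textbf{reject}.
\item Find $\pi$ such that $\norm{\z_i}^2\le2p+1$ for all $i$. If $p>p_0$, \textbf{reject}.
\item \textbf{Accept}, and return the span $V$ of $V'$ and the eigenvectors of $A$ with eigenvalue above $2$.
\end{enumerate}

Step 2 is a regularized D-optimal design problem, which we solve by the usual ascent on $\det A$ (cf.\ \cite{Kha96}). Start from the uniform distribution. While some $i$ has $\norm{\z_i}^2>2p+1$, replace $\pi$ by $(1-\theta)\pi+\theta\delta_i$, where $\theta=1/(4d)$ and $\delta_i$ is the point mass at $i$. As $p\le d$, this multiplies $\det A$ by
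\[
\det\bigl(I-\theta(I-A^{-1})+\theta\z_i\z_i^\top\bigr)\ge(1-\theta p)(1+\theta(2p+1))\ge1+\theta/2 .
\]
Every matrix $A$ is at most $n$ times the initial one in the semidefinite order. So $\det A$ grows by a factor of at most $n^d$ in total, and there are $O(d^2\log n)$ updates.

For part (a), at most $2p\le2p_0$ eigenvalues of $A$ exceed $2$, so $\dim V=O(r)$. The pairs with $s=0$ have their gradients in $V$. For the others,
\[
\dist(\w_i,V)^2\le2\w_i^\top A^{-1}\w_i\le2(2p_0+1)/\rho\le24\sigma^2\le L^2 .
\]

For part (b), (W3) lets us apply Proposition~\ref{prop:rigidity} to the marginal of $\nu$. Suppose that step 1 rejects. Then $N$ of the functions with $s=0$ have linearly independent gradients. Multiplying these functions by a large scalar contradicts the proposition.

Suppose that step 2 rejects, so $p>p_0\ge1$. We have $\ex_\pi[\z_i\z_i^\top]=I-A^{-1}\preceq I$, $\ex_\pi\norm{\z_i}^2=p$ and $\norm{\z_i}^2\le3p$. Hence the event $\norm{\z_i}^2\ge p/2$ has probability at least $1/6$. Conditioned on it, the unit vector $\z_i/\norm{\z_i}$ has second moment matrix at most $(12/p)I$. Draw $N$ indices independently from this conditional distribution, and let $G$ be the Gram matrix of the corresponding unit vectors. Then $\ex\norm{G-I}_F^2\le12N^2/p\le\beta N/4$. So for some choice $i_1,\dots,i_N$, at most $\beta N$ eigenvalues of $G$ are below $1/2$. Since $A\succeq I$, all $a$ in a subspace of $\R^N$ of codimension at most $\beta N$ satisfy
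\[
\norm[\Big]{\sum_ja_j\w_{i_j}}^2\ge\frac1\rho\norm[\Big]{\sum_ja_j\z_{i_j}}^2\ge\frac1{2\rho}\sum_ja_j^2\norm{\z_{i_j}}^2\ge\frac{p}{4\rho}\norm{a}^2\ge\sigma^2\norm{a}^2 .
\]
This contradicts the proposition for the corresponding functions $\ell/s$.
\end{proof}

\section{Universal Tester-Learners for Halfspaces}

We now state our main result in full.

\begin{theorem}[Universal Tester-Learner for General Halfspaces]\label{thm:main}
For every $\mu\in(0,1]$ and $\gamma\ge1$ there is a constant $C$ such that the following holds for all $d\ge2$ and $\eps,\delta\in(0,1/3)$. The class of all halfspaces over $\R^d$ has universal tester-learners with error $(1+\mu)\opt+\eps$ and failure probability $\delta$, whose time and sample complexity is at most
\begin{spec}
\item $d^{C}\,(1/\eps)^{C\ln(1/\eps)}\ln^2(1/\delta)$ with respect to $\PI_\gamma$;
\item $(d/\eps)^{C}\ln^2(1/\delta)$ with respect to $\LS_\gamma$.
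\end{spec}
The hypothesis can be evaluated within the same time bound.
\end{theorem}

We build a learner for subpopulations in three lemmas and then boost it. With $c$ and $L$ from Lemma~\ref{lem:merge}, set
\[
\alpha=\frac{\mu}{22},\qquad T=\Bigl\lceil\frac{16}{c}\ln\frac4\alpha\Bigr\rceil,\qquad
\eta=\min\Bigl\{\frac c{64},\frac{\alpha}{16T}\Bigr\},\qquad N_0=\Bigl\lceil\frac2\eta\Bigr\rceil,\qquad\tau=\frac{\eta}{4N_0}.
\]
We always invoke Lemma~\ref{lem:gaussian} with accuracy $\tau/4$, which fixes $k$, $\zeta$ and $\Gamma$. In the three lemmas, $\nu$ is a subpopulation of mass $\Omega(\eps)$. Since $\eps$ is small, conditioning $\nu$ on an event of constant probability again gives a subpopulation. We fix an arbitrary halfspace $f^*=\sign(\ell^*)$, unknown to the algorithm, and write $\w^*=\nabla\ell^*$.

An \emph{$a$-cover of $V$} is a list of halfspaces such that every $\sign(\ell)$ with $\ell\in\Aff_V$ disagrees with some member of the list on $\nu$-mass at most $a$. For constant $a$ and $\dim V=O(r)$, we can compute one in time $\poly(\Lambda)$ under any distribution (Proposition~\ref{prop:cover}).

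\begin{lemma}[Refining a Subspace]\label{lem:refine}
Let $\omega\in(0,1)$ be a constant. Let $V$ be a subspace of dimension $O(r)$ such that \eqref{eq:tail} holds for all unit vectors $\vv\perp V$. There is a tester that, given $\nu$ and $V$, runs in time $\poly(\Lambda)$ and either rejects or returns a list of subspaces that contain $V$ and have dimension $O(r)$. The following hold w.o.p.
\begin{spec}
\item If the tester accepts, some $V'$ in the list satisfies
\[
\opt_\nu(V')\le\err_\nu(f^*)+\eta\qquad\text{or}\qquad\dist(\w^*,V')\le\omega\dist(\w^*,V).
\]
\item If the input is well-behaved, the tester accepts.
\end{spec}
\end{lemma}

\begin{proof}
Let $\xi=\min\{(\tau/100)^2,\ \zeta/((4k+2)\Gamma)\}$. The \emph{children} of $V$ are constructed as follows.
\begin{enumerate}
\item Compute a $(\tau/8)$-cover of $V$. Form all events $\{y=b,\ \x\in H_1\setminus H_2\}$, where $b\in\{\pm1\}$ and $H_1,H_2$ are in the cover. Keep those of mass at least $\tau/2$ on a representative sample.
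\item For each event $E$ that is kept, run Lemma~\ref{lem:gaussian} on $\nu$ conditioned on $E$ to get a subspace $U_E$. If any call rejects, \textbf{reject}.
\item The children are the subspaces $V+U_E+U$, where $U$ ranges over a list from Lemma~\ref{lem:cumulant}.
\end{enumerate}
The tester returns $V$ and all its descendants down to depth $\lceil2\xi^{-2}\ln(1/\omega)\rceil$. The depth is constant, so the bounds on time and dimension hold. Part (b) follows from Lemma~\ref{lem:gaussian}(b).

For part (a), suppose that $\opt_\nu(V)>\err_\nu(f^*)+\eta$. We show that some child $V^+$ satisfies $\dist(\w^*,V^+)\le\sqrt{1-\xi^2}\dist(\w^*,V)$. Applying this repeatedly proves the lemma.

Our assumption forces $\w^*\notin V$. Rescale $\ell^*$ so that $\ell^*(\x)=u(\x)+\inn{\vv,\x}$, with $u\in\Aff_V$ and a unit vector $\vv\perp V$. For an event $E$, define
\[
\disc(E,\vv)=\sup_\theta\bigl|\pr_\nu[E,\ \inn{\vv,\x}<\theta]-\pr_\nu[E]\,\Phi(\theta)\bigr| .
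\]
Split $\R$ into $N_0$ intervals $[\theta_1,\theta_2)$ of equal Gaussian measure, allowing infinite endpoints. Consider the $2N_0$ events $\{y=b,\ u(\x)\in[\theta_1,\theta_2)\}$. We claim that one of them has $\disc(E,\vv)>\tau$.

Suppose not, and compare $f^*$ with the random halfspace $\sign(u+G)$, where $G\sim\mathcal N(0,1)$. On an event $E$ with $b=1$, the halfspace $f^*$ errs whenever $\inn{\vv,\x}<-\theta_2$, which has mass at least $\pr_\nu[E]\Phi(-\theta_2)-\tau$. At each point of $E$, the random halfspace errs with probability at most $\Phi(-\theta_1)=\Phi(-\theta_2)+1/N_0$. The case $b=-1$ is the same, using $\inn{\vv,\x}\ge-\theta_1$. Summing over the events gives
\[
\opt_\nu(V)\le\ex_G\err_\nu(\sign(u+G))\le\err_\nu(f^*)+1/N_0+2N_0\tau\le\err_\nu(f^*)+\eta ,
\]
which contradicts our assumption. This proves the claim.

The event in the claim differs on mass at most $\tau/4$ from an event $E$ formed in step 1. Thus $\pr_\nu[E]\ge\disc(E,\vv)>3\tau/4$, and $E$ is kept. Let $U$ be the subspace that Lemma~\ref{lem:cumulant} provides for $\vv$, and let $V^+=V+U_E+U$. It remains to show that $\norm{\Pi_{V^+}\vv}\ge\xi$.

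If not, there is a unit vector $\vv'\perp V^+$ with $\norm{\vv-\vv'}\le2\xi$. By Lemma~\ref{lem:cumulant} and \eqref{eq:cumulant-test},
\[
|\Cum_j[\vv']|\le|\Cum_j[\vv]|+2k\Gamma\xi\le\zeta/2+(2k+1)\Gamma\xi\le\zeta\qquad(3\le j\le k).
\]
Since $\vv'\perp U_E$, Lemma~\ref{lem:gaussian} gives $\disc(E,\vv')\le\tau/4$. Since $\vv-\vv'\perp V$, \eqref{eq:tail} gives $\pr_\nu[|\inn{\vv-\vv',\x}|>\sqrt\xi]\le20\xi+1/\Lambda$. As $\Phi$ is $1$-Lipschitz, we conclude that $\disc(E,\vv)\le\tau/4+20\xi+1/\Lambda+\sqrt\xi<3\tau/4$, a contradiction.
\end{proof}

The central step alternates Lemmas~\ref{lem:refine} and~\ref{lem:merge} until a constant fraction of $\nu$ can be classified.

\begin{lemma}[Classifying a Constant Fraction]\label{lem:partial}
There is a tester that, given $\nu$, runs in time $\poly(\Lambda)$ and either rejects or returns a list of pairs $(Q,h)$, where $Q$ is a union of two halfspaces and $h$ is a halfspace. The following hold w.o.p.
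\begin{spec}
\item If the tester accepts, some pair in the list satisfies $\pr_\nu[\x\in Q]\ge c/16$ and
\[
\pr_\nu[\x\in Q,\ h(\x)\ne y]\le\pr_\nu[\x\in Q,\ f^*(\x)\ne y]+4\eta .
\]
\item If the input is well-behaved, the tester accepts.
\end{spec}
\end{lemma}

\begin{proof}
Put $K=\sqrt{10/\eta}$ and $\omega=1/(2+6KL)$. The tester does the following, and rejects if any subroutine rejects.
\begin{enumerate}
\item Draw a representative sample $S$ of $n$ points from $\nu$. If some point has norm above $2^\Lambda$, \textbf{reject}. For affine $\ell$, let $q(\ell)$ be the least $s\ge0$ with $\pr_S[|\ell(\x)|>s]\le c/2$.
\item Run Lemma~\ref{lem:gaussian} on $\nu$, and let $V_1$ be the resulting subspace.
\item For $t=1,\dots,5\Lambda n$:
\begin{itemize}
\item Run Lemma~\ref{lem:refine} on $V_t$ to get a list $\mathcal V_t$.
\item For each $V\in\mathcal V_t$, draw $2^{m+1}\Lambda$ tuples $J$, each made of $m$ independent uniform points of $S$. Here $m$ is a large constant multiple of $\dim V+1$. For each tuple, form the set of affine functions $F(V,J)$ described below.
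\item Run Lemma~\ref{lem:merge} on the pairs $(\ell,q(\ell))$, where $\ell$ ranges over all the sets formed in this round. Let $V_{t+1}$ be the sum of its output and $V_1$.
\end{itemize}
\item For each $V$ in any list $\mathcal V_t$, compute an $\eta$-cover and add the halfspace $\R^d$ to it. Return all pairs $(H_1\cup H_2,h)$ with $H_1,H_2,h$ in the same cover.
\end{enumerate}
To describe $F(V,J)$, write $\Aff_V=\mathcal Z\oplus\mathcal Z'$, where $\mathcal Z$ consists of the functions that vanish on $J$. Let
\[
S_J=\Bigl\{\x\in S:\ \ell(\x)^2\le\sum_{\z\in J}\ell(\z)^2\text{ for all }\ell\in\Aff_V\Bigr\},\qquad
\norm{\ell}_{S_J}^2=\sum_{\x\in S_J}\ell(\x)^2 .
\]
Membership in $S_J$ is a semidefiniteness check. The set $F(V,J)$ consists of:
\begin{itemize}
\item a basis of $\mathcal Z$;
\item the vertices of the polytope $\{\ell\in\mathcal Z':\max_J|\ell|\le1\}$, found by trying the $3^m$ patterns of tight constraints;
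\item a basis of the space of \emph{all} affine functions on $\R^d$ that is orthogonal for the seminorm $\norm{\cdot}_{S_J}$.
\end{itemize}
Lemma~\ref{lem:merge} bounds $\dim V_t$ by $O(r)$ uniformly in $t$. Hence $m=O(r)$, and the total time is $\poly(\Lambda)$.

For part (b), (W1) gives $\pr_\nu[\norm{\x}>2^\Lambda]\le2d\eps^{-2}4^{-\Lambda}$, so step 1 passes w.o.p. Since $S$ is representative, $\pr_\nu[|\ell(\x)|>q(\ell)]\le c$ for every $\ell$. So all subroutines accept, by their own parts (b).

We turn to part (a). By \eqref{eq:tail}, under both $\nu$ and $S$,
\begin{equation}\label{eq:small-part}
\pr[|\inn{\vv,\x}|>K\norm{\vv}]\le\eta\qquad\text{for all }\vv\perp V_1 .
\end{equation}
Let $s^*$ be the least $s\ge0$ with $\pr_S[|\ell^*(\x)|>s]\le c/8$. Every $V\in\mathcal V_t$ contains $V_1$. For such a $V$, write $\ell^*(\x)=u(\x)+\inn{\vv,\x}$ with $u\in\Aff_V$ and $\vv\perp V$. Call $V$ \emph{useful} if
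\[
\opt_\nu(V)\le\err_\nu(f^*)+\eta\qquad\text{or}\qquad K\norm{\vv}<s^*/2 .
\]

\emph{A useful subspace gives a good pair.}
In the first case, take $Q=\R^d$ and the best halfspace in the cover. In the second case $s^*>0$, so $\pr_S[|\ell^*|\ge s^*]>c/8$. Let $Q_0=\{|u|\ge s^*/2\}$. By \eqref{eq:small-part}, we have $|\inn{\vv,\x}|<s^*/2$ outside a set of $\nu$-mass at most $\eta$. Outside that set, $|\ell^*(\x)|\ge s^*$ implies $\x\in Q_0$, and $\x\in Q_0$ implies $\sign u(\x)=f^*(\x)$. Replace $\sign u$ and the two halfspaces forming $Q_0$ by members of the cover. We get a pair $(Q,h)$ with $\pr_\nu[Q]\ge c/8-1/\Lambda-3\eta\ge c/16$ and $\pr_\nu[\x\in Q,\ h\ne f^*]\le4\eta$.

So suppose, for a contradiction, that no list contains a useful subspace. Let $\Delta_t=\dist(\w^*,V_t)$ and fix a round $t$. By Lemma~\ref{lem:refine}, some $V\in\mathcal V_t$ has $\norm{\vv}\le\omega\Delta_t$. As $V$ is not useful, $\vv\ne0$ and $s^*\le2K\norm{\vv}$. In particular, $\Delta_t>0$. By \eqref{eq:small-part}, the set $S'=\{\x\in S:|u(\x)|\le3K\norm{\vv}\}$ misses at most a fraction $c/8+\eta\le c/4$ of $S$.

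\emph{A good tuple is drawn.}
A tuple $J$ lies in $S'$ with probability at least $2^{-m}$. Condition on this, so that its points are independent and uniform in $S'$. We claim that each of the following then has probability at least $3/4$:
\begin{enumerate}[label=(\roman*)]
\item for every $\ell\in\Aff_V$, at most a fraction $c/4$ of $S'$ has $|\ell(\x)|>\max_J|\ell|$;
\item at most a fraction $c/4$ of $S'$ lies outside $S_J$.
\end{enumerate}
Claim (i) is the net theorem (Proposition~\ref{prop:net}) for complements of strips with normals in $V$. For (ii), take any $m+1$ points. Their leverage scores $\max_{\ell\in\Aff_V}\ell(\x_i)^2/\sum_j\ell(\x_j)^2$ sum to at most $\dim V+1$. A point lies outside the set $S_J$ defined by the other $m$ points only if its score exceeds $1/2$. By exchangeability, the expected fraction of $S'$ outside $S_J$ is at most $2(\dim V+1)/(m+1)\le c/16$. Markov's inequality gives (ii). Therefore, w.o.p.\ one of the tuples drawn for $V$ lies in $S'$ and satisfies (i) and (ii). Fix this tuple $J$.

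\emph{The distance is halved.}
By (i), $q(\ell)\le\max_J|\ell|$ on $\Aff_V$. By Lemma~\ref{lem:merge}(a), the seminorm $\ell\mapsto\dist(\nabla\ell,V_{t+1})$ thus vanishes on $\mathcal Z$ and is at most $L$ at the vertices of the polytope. By convexity, it is at most $L\max_J|\ell|$ on all of $\Aff_V$. Applying this to $u$ gives
\begin{equation}\label{eq:halve}
\Delta_{t+1}\le\norm{\vv}+3KL\norm{\vv}\le\Delta_t/2 .
\end{equation}

\emph{The round is charged to a sample point.}
Let $\x_t$ maximize $|\ell^*|$ over $S_J$. By (ii), $q(\ell)\le\norm{\ell}_{S_J}$ for every affine $\ell$. Expand $\ell^*=\sum_ia_i\ell_i$ in the orthogonal basis included in $F(V,J)$. Then
\[
\Delta_{t+1}\le L\sum_i|a_i|\norm{\ell_i}_{S_J}\le L\sqrt{d+1}\,\norm{\ell^*}_{S_J}\le L\sqrt{(d+1)n}\,|\ell^*(\x_t)| .
\]
On the other hand, $\x_t\in S_J$ and $J\subseteq S'$ give $|u(\x_t)|\le3K\sqrt m\norm{\vv}$, and step 1 gives $|\inn{\vv,\x_t}|\le2^\Lambda\norm{\vv}$. Since $\Lambda$ is large,
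\begin{equation}\label{eq:charge}
4^{-\Lambda}\Delta_{t+1}\le|\ell^*(\x_t)|\le4^\Lambda\Delta_t .
\end{equation}
If $\x_t=\x_{t'}$ with $t<t'$, then \eqref{eq:halve} and \eqref{eq:charge} give $4^{-\Lambda}\Delta_{t+1}\le4^\Lambda2^{-(t'-t-1)}\Delta_{t+1}$. As $\Delta_{t+1}>0$, we get $t'-t\le4\Lambda+1$. So each of the $n$ points is charged in at most $4\Lambda+2$ rounds. This is impossible, because there are $5\Lambda n$ rounds.
\end{proof}

\begin{lemma}[Additive Error on a Subpopulation]\label{lem:additive}
There is a tester that, given $\nu$, runs in time $\poly(\Lambda)$ and either rejects or returns a function $g$ of $O(1)$ halfspaces. The following hold w.o.p.
\begin{spec}
\item If the tester accepts, then $\err_\nu(g)\le\err_\nu(f^*)+\alpha$.
\item If the input is well-behaved, the tester accepts.
\end{spec}
\end{lemma}

\begin{proof}
We grow a tree of decision lists, starting from the empty list. At a node, let $X$ be the region that the list has not labeled, and estimate $\pr_\nu[\x\in X]$ to within $1/\Lambda$. If the depth is $T$ or the estimate is at most $\alpha/8$, label $X$ with $+1$ and make the node a leaf. Otherwise, run Lemma~\ref{lem:partial} on $\nu$ conditioned on $X$, and \textbf{reject} if it rejects. Each pair $(Q,h)$ gives a child, which labels $X\cap Q$ according to $h$. Finally, estimate the error of each leaf to within $1/\Lambda$ and return the best one.

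The tree has $\poly(\Lambda)$ nodes, and part (b) follows from Lemma~\ref{lem:partial}(b). For part (a), start at the root and always follow the pair promised by Lemma~\ref{lem:partial}(a). Each step multiplies the mass of $X$ by at most $1-c/16$, so the final region $X$ has mass at most $\alpha/4$. The regions labeled along the way are disjoint, and on each of them the list loses at most $4\eta$ against $f^*$. This leaf has error at most $\err_\nu(f^*)+4\eta T+\alpha/4\le\err_\nu(f^*)+\alpha/2$. The final selection loses at most $2/\Lambda\le\alpha/2$.
\end{proof}

It remains to boost. Trying the negation of the current hypothesis as an extra weak hypothesis is an idea of \cite{Fel10,KK09}.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We first obtain failure probability $0.02$. Let $a(z)=\min\{1,\max\{0,1-z\}\}$. The algorithm draws and tests the reference sample and sets $F\equiv0$. It then repeats the following steps, and rejects if it has not stopped after $\lceil(\alpha\eps)^{-2}\rceil+1$ iterations.
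\begin{enumerate}
\item Let $h=\sign(F)$, and estimate $\rho=\ex_{\Dj}[a(yF(\x))]$ to within $\eps/4$. If the estimate is at most $3\eps/4$, \textbf{accept} and return $h$.
\item Let $\nu$ be the subpopulation with weight $a(yF(\x))$. Its mass is $\rho\ge\eps/2$. Run Lemma~\ref{lem:additive} on $\nu$ to get $g$, and \textbf{reject} if it rejects.
\item Estimate $\err_\nu(g)$ and $\err_\nu(-h)$ to within $\alpha$. If some $g'\in\{g,-h\}$ has estimate at most $1/2-2\alpha$, replace $F$ by $F+\alpha\eps g'$. Otherwise, \textbf{accept} and return $h$.
\end{enumerate}
We evaluate $F$ at a point by replaying the updates in order, so the total time is $\poly(\Lambda)$. Fix a halfspace $f^*$ with $\err_{\Dj}(f^*)\le\opt+\eps/2$. Except with probability $\poly(\Lambda)2^{-\Lambda}\le0.01$, all estimates are accurate and all subroutines meet their guarantees. Assume that this is the case.

\paragraph{Soundness.}
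Every example that $h$ misclassifies has $yF(\x)\le0$, and hence weight $1$. If the algorithm stops in step 1, then $\err_{\Dj}(h)\le\rho\le\eps$. If it stops in step 3, then $g$ and $-h$ both have error at least $1/2-3\alpha$ under $\nu$. By Lemma~\ref{lem:additive}(a), $\err_\nu(f^*)\ge1/2-4\alpha$. Therefore
\[
\err_{\Dj}(h)=\rho\err_\nu(h)\le\rho\,(1/2+3\alpha),\qquad
\err_{\Dj}(f^*)\ge\rho\err_\nu(f^*)\ge\rho\,(1/2-4\alpha).
\]
Since $(1+6\alpha)/(1-8\alpha)\le1+22\alpha=1+\mu$, we obtain $\err_{\Dj}(h)\le(1+\mu)\opt+\eps$.

\paragraph{Completeness.}
By Proposition~\ref{prop:reference}, with probability at least $0.99$ the reference sample passes and the input is well-behaved. Step 2 then never rejects. Let $\varphi(z)=\int_z^\infty a(s)\,ds\ge0$. The potential $\ex_{\Dj}[\varphi(yF(\x))]$ starts at $1/2$. Because $a$ is $1$-Lipschitz, each update lowers it by at least
\[
\alpha\eps\,\rho\,(1-2\err_\nu(g'))-(\alpha\eps)^2/2\ge(\alpha\eps)^2/2 .
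\]
So there are at most $(\alpha\eps)^{-2}$ updates, and the algorithm accepts.

\medskip
For general $\delta$, make $O(\log(1/\delta))$ independent runs with $\eps/2$ in place of $\eps$. Accept if at least half of them accept, and return the hypothesis that does best on $O(\eps^{-2}\log(1/\delta))$ fresh examples. With probability at least $1-\delta/2$, fewer than half of the runs return a bad hypothesis, so acceptance implies that a good one is available. Hoeffding's inequality then gives soundness, and also completeness. Substituting the two values of $r$ into $\poly(\Lambda)$ gives the stated running times.
\end{proof}

We close with the reduction mentioned in the introduction, which is proved in Appendix~\ref{app:barrier}.

\begin{proposition}\label{prop:barrier}
There is an absolute constant $\gamma_0$ with the following property. Suppose that halfspaces can be learned to error $C\cdot\opt+\eps$ under all marginals in $\PI_{\gamma_0}$ in time $t(d,\eps)$, even improperly and without testing. Then they can be learned to error $C\cdot\opt+\eps$ under \emph{every} distribution in time $\poly(d)\cdot t(d+2,\eps e^{-1-\sqrt{d+1}})$.
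\end{proposition}

A polynomial bound in Theorem~\ref{thm:main}(a) would therefore give a distribution-free constant-factor learner with running time $2^{O(\sqrt d)}\poly(1/\eps)$. We know of no such algorithm, and we do not prove that none exists.

\appendix

\section{Technical Lemmas}\label{app:technical}

\begin{proposition}[Cumulants of Poincar\'e Distributions]\label{prop:appell}
If $X$ is $\gamma$-Poincar\'e and $j\ge1$, then its cumulant tensor $\Cum$ of order $j+1$ satisfies $\norm{\Cum}_*\le j!\,\gamma^{(j+1)/2}$.
\end{proposition}

\begin{proof}
The function $e(\theta,\x)=e^{\inn{\theta,\x}}/\ex e^{\inn{\theta,X}}$ is analytic near $\theta=0$. For a symmetric tensor $B$ of order $j$, define the Appell polynomial $p_B(\x)=\inn{\nabla_\theta^je(0,\x),B}$. Since $\ex e(\theta,X)=1$, we have $\ex p_B(X)=0$ for $j\ge1$. Since $\partial_{x_i}e=\theta_ie$, we have $\partial_ip_B=j\,p_{B_i}$, where $B_i$ is the $i$-th slice of $B$. The Poincar\'e inequality gives $\ex p_B^2\le\gamma j^2\sum_i\ex p_{B_i}^2$. By induction, $\ex p_B^2\le\gamma^j(j!)^2\norm{B}_F^2$.

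Differentiate the identity $\inn{\vv,\nabla_\theta\ln\ex e^{\inn{\theta,X}}}=\ex[\inn{\vv,X}e(\theta,X)]$ a further $j$ times at $\theta=0$. For a unit vector $\vv$, this gives
\[
\inn{\Cum(\vv,\cdot,\dots,\cdot),B}=\cov(\inn{\vv,X},p_B(X))\le\sqrt\gamma\cdot j!\,\gamma^{j/2}\norm{B}_F .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:reference}]
An invertible affine map of the input changes the new coordinates only by an orthogonal map, so we may assume that $\Dx$ is isotropic to begin with. Its coordinates then have bounded moments of order $2k$. By Chebyshev's inequality, with probability at least $0.99$ the sample $S_0$ estimates the mean of every monomial of degree at most $k$ to within $\Lambda^{-k-1}$.

On this event, the change of coordinates is $\x\mapsto B\x+\mathbf b$ with $\norm{B-I}_{\mathrm{op}},\norm{\mathbf b}\le1/10$. This gives (W1). It also shows that $\Dx$ is $2\gamma$-log-Sobolev in the new coordinates if it belongs to $\LS_\gamma$. The moment tensors of $S_0$ and $\Dx$ differ by $O(d^{k/2}\Lambda^{-k-1})$ in Frobenius norm, both before and after the change of coordinates, which gives (W2). Each entry of a cumulant tensor is a fixed polynomial in bounded moments. So the cumulant tensors differ by $O(d^k\Lambda^{-k-1})\le1$ in Frobenius norm, and Proposition~\ref{prop:appell} gives \eqref{eq:cumulant-test}.

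Finally, the marginal of a subpopulation has density $f\le\eps^{-2}$ with respect to $\Dx$. Thus $\var f\le\eps^{-2}$ and $\ex[f\ln f]\le2\ln(1/\eps)$. Apply Proposition~\ref{prop:transport} with constant $2\gamma$ and $p=\ln(1/\eps)$. It bounds $W_2^2$ by $4e^2\gamma\ln^2(1/\eps)$ for $\PI_\gamma$ and by $8\gamma\ln(1/\eps)$ for $\LS_\gamma$. This gives (W3).
\end{proof}

\begin{proposition}[Net Theorem \cite{HW87}]\label{prop:net}
Fix a distribution, a family of sets of VC dimension $D\ge1$, and $a\in(0,1/2)$. With probability at least $3/4$, a sample of $O((D/a)\log(1/a))$ independent points meets every set in the family that has mass above $a$.
\end{proposition}

\begin{proposition}[Covers]\label{prop:cover}
Given a subpopulation $\nu$, a constant $a>0$ and a subspace $V$ of dimension $O(r)$, one can compute in time $\poly(\Lambda)$ a list that is w.o.p.\ an $a$-cover of $V$.
\end{proposition}

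\begin{proof}
Draw $m=O(r)$ points from $\nu$. For each of their $2^m$ labelings, look for $\ell\in\Aff_V$ with $\ell\ge0$ on the positive points and $\ell\le-1$ on the negative ones, by trying all sets of tight constraints. Add $\sign(\ell)$ to the list if it exists. Symmetric differences of two halfspaces with normals in $V$ have VC dimension $O(r)$. By Proposition~\ref{prop:net}, with probability at least $3/4$, any two such halfspaces that agree on the $m$ points disagree on mass at most $a$. Take the union of $\Lambda$ independent lists.
\end{proof}

\section{Proof of Proposition~\ref{prop:rigidity}}\label{app:rigidity}

The Gaussian width of a compact set $K\subset\R^n$ is $\width(K)=\ex\max_{\z\in K}\inn{\g,\z}$, where $\g\sim\mathcal N(0,I_n)$. We first show that a Poincar\'e distribution cannot stay near a convex set of small width.

\begin{lemma}\label{lem:width}
Let $Z\in\R^n$ be $2\gamma$-Poincar\'e with $\cov(Z)\succeq I/2$. If $K$ is compact and convex and $\ex\dist(Z,K)^2\le n/16$, then $\width(K)\ge n/(200\gamma)$.
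\end{lemma}

\begin{proof}
Let $\phi$ be the nearest-point projection onto $K$. It is $1$-Lipschitz and is the gradient of a convex function. Hence the smooth map $\psi(\z)=\ex\phi(\z+\g/4)$ has a symmetric Jacobian $D\psi$ with eigenvalues in $[0,1]$. Gaussian integration by parts gives
\[
\norm{D\psi(\z)}_F^2\le\tr D\psi(\z)=4\ex\inn{\g,\phi(\z+\g/4)}\le4\width(K).
\]
Applying the Poincar\'e inequality to each coordinate of $\psi$ yields $\tr\cov(\psi(Z))\le8\gamma\width(K)$. Also, $\norm{\psi(\z)-\z}\le\sqrt n/4+\dist(\z,K)$. By the triangle inequality in $L^2$,
\[
\sqrt{n/2}\le\sqrt{\tr\cov(Z)}\le\sqrt{8\gamma\width(K)}+\sqrt n/4+\sqrt n/4 .
\]
The lemma follows because $(1/\sqrt2-1/2)^2/8>1/200$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:rigidity}]
Let $\sigma=2000\gamma$. Choose $\beta\in(0,1/4)$ with $250\sqrt{\beta\ln(e/\beta)}\le1/(1000\gamma)$, and let $c=\beta/500$. Take $C$ large enough that $N\ge CR^2$ implies $N\ge100(R^2+4\gamma)$ and $\beta N\ge1$.

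Suppose that the conclusion fails. Then the matrix $W$ with rows $\nabla\ell_1,\dots,\nabla\ell_N$ has at least $(1-\beta)N$ singular values that are at least $\sigma$. Its row space $E$ has dimension $n\in[N/2,N]$. For each $J\subseteq[N]$ of size $\lfloor\beta N\rfloor$, define
\[
K_J=\{\z\in E:\ \norm{\z}\le50\sqrt N\ \text{ and }\ |\ell_i(\z)|\le1\text{ for all }i\notin J\}.
\]
Let $K$ be the convex hull of the origin and all the sets $K_J$. We derive conflicting bounds on its width in $E$.

\paragraph{Lower bound.}
Couple $\x'\sim P$ with $\x\sim\Dx$ so that $\ex\norm{\x'-\x}^2\le R^2$. Put $Y=\Pi_E\x'$ and $Z=\Pi_E\x$. By (W1), $\ex\norm{Z}^2\le2N$, so $\ex\norm{Y}^2\le4N+2R^2\le5N$. Note that $\ell_i(Y)=\ell_i(\x')$. Let $\mathcal B$ be the event that $Y$ lies in none of the sets $K_J$. On $\mathcal B$, either $\norm{Y}>50\sqrt N$, or $|\ell_i(Y)|>1$ for more than $\beta N$ indices. By Markov's inequality, $\pr[\mathcal B]\le1/500+c/\beta=1/250$.

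We have $\dist(Z,K)\le\norm{Z-Y}$ outside $\mathcal B$, and $\dist(Z,K)\le\norm{Z}$ on $\mathcal B$. Therefore
\[
\ex\dist(Z,K)^2\le R^2+2(\ex\norm{Z})^2\pr[\mathcal B]+2\var\norm{Z}\le R^2+\frac{4N}{250}+4\gamma\le\frac N{32}\le\frac n{16}.
\]
Lemma~\ref{lem:width} gives $\width(K)\ge N/(400\gamma)$.

\paragraph{Upper bound.}
Fix $J$ with $K_J\ne\emptyset$, and delete the rows in $J$ from $W$. By interlacing, the remaining matrix $W'$ has at least $(1-2\beta)N$ singular values that are at least $\sigma$. The corresponding right singular vectors span a subspace $E_J\subseteq E$ of codimension at most $2\beta N$ in $E$. A difference $\mathbf h$ of two points of $K_J$ satisfies $\norm{\mathbf h}\le100\sqrt N$ and $\norm{W'\mathbf h}\le2\sqrt N$. The latter implies $\norm{\Pi_{E_J}\mathbf h}\le2\sqrt N/\sigma$. Width is invariant under translation, so splitting $\g$ along $E_J$ and its complement gives
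\[
\width(K_J)\le2N/\sigma+100\sqrt{2\beta}\,N .
\]
Counting $\{0\}$, the set $K$ is the convex hull of at most $(e/\beta)^{\beta N}+1\le(e/\beta)^{2\beta N}$ sets. The support function of each is $50\sqrt N$-Lipschitz. By Gaussian concentration, the expected maximum of these support functions at $\g$ exceeds their largest expectation by at most $50\sqrt N\cdot\sqrt{4\beta N\ln(e/\beta)}$. Hence
\[
\width(K)\le N\Bigl(\frac2\sigma+250\sqrt{\beta\ln(e/\beta)}\Bigr)\le\frac{N}{500\gamma},
\]
which contradicts the lower bound.
\end{proof}

\section{Proof of Proposition~\ref{prop:barrier}}\label{app:barrier}

\begin{proof}
Let $n=d+1$. The map $\x\mapsto(\x,1)/\norm{(\x,1)}$ does not increase $\opt$, so it suffices to learn under an arbitrary labeled distribution $P$ on the unit sphere of $\R^n$. We hide $P$ in the tail of a Poincar\'e distribution.

Put $\bar s=1+\sqrt n$ and $\theta(s)=\min\{1,\max\{0,(\bar s-s)/\sqrt n\}\}$. Independently draw $(\z,y)\sim P$, a standard exponential variable $s$, and $\g$ uniform in $[-1,1]^n$. Let $D$ be the distribution of the point
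\[
\bigl(\min\{s,\bar s\},\ \theta(s)\g+(1-\theta(s))\z\bigr)\in\R\times\R^n,
\]
labeled $y$ if $s\ge\bar s$ and $-1$ otherwise.

We first bound the Poincar\'e constant of the marginal. The pair $(s,\g)$ is $4$-Poincar\'e, since each of its independent coordinates is. For fixed $\z$, the point is a $\sqrt6$-Lipschitz function of $(s,\g)$, so its conditional law $D_\z$ is $24$-Poincar\'e. The event $s\le1$ has probability at least $1/2$, and on it the point equals $(s,\g)$ regardless of $\z$. Given a smooth $f$, let $\bar f$ be its mean conditioned on this event. Then $(\ex_{D_\z}f-\bar f)^2\le2\var_{D_\z}f$, and so
\[
\ex_{D_\z}(f-\bar f)^2\le3\var_{D_\z}f\le72\ex_{D_\z}\norm{\nabla f}^2 .
\]
Averaging over $\z$ shows that the marginal of $D$ is $72$-Poincar\'e. Its covariance is at least half the covariance of $(s,\g)$ given $s\le1$, and hence at least $I/30$. So the marginal lies in $\PI_{\gamma_0}$ with $\gamma_0=2160$.

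For an affine function $\ell$ on $\R^n$, consider the halfspace $\sign(\ell(\x)+b(x_0-\bar s))$ on $\R\times\R^n$. As $b\to\infty$, its error under $D$ tends to $e^{-\bar s}\err_P(\sign\ell)$. Hence $\opt(D)\le e^{-\bar s}\opt(P)$. Conversely, for any hypothesis $h$, the function $\z\mapsto h(\bar s,\z)$ has error at most $e^{\bar s}\err_D(h)$ under $P$. Running the given learner on $D$ with accuracy $\eps e^{-\bar s}$ therefore gives error at most $C\cdot\opt(P)+\eps$ under $P$.
\end{proof}

\end{document}
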